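# Doubly intractable posteriors and the polynomial hierarchy: limits of weighted sampling for autologistic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random pair $(\theta,w)$ is correctly weighted if the weighted law of $\theta$ is the target distribution. When the likelihood can be evaluated, such pairs are trivial to generate, provided that the variance of $w$ is ignored. We ask whether they can be generated when the likelihood has an intractable normalizing constant. We consider autologistic models with $n$ sites, a growing number of regional effects and a known interaction $\theta_b$. Suppose that either the graph has maximum degree $\Delta\ge3$ and $\theta_b<-\operatorname{artanh}(1/(\Delta-1))$, or it is planar with maximum degree four and $\theta_b\le-1$. Unless the polynomial hierarchy collapses, there is a sequence of such models for which, under the uniform prior and whatever the data, no sampler of polynomially bounded cost has nonnegative weights that are correct even to within a factor $\exp(n^c)$. Under a spike-and-slab prior, and for worst-case data, approximate posterior sampling of the set of included effects is complete for the second level of the hierarchy under randomized reductions. Conversely, weights correct to within $1+\epsilon$ exist at polynomial cost on the other side of the degree threshold, and for every interaction when the number of parameters is fixed.

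## 1. Introduction

Many spatial models, including the autologistic model [1], have a likelihood

$$f(x|\theta)=\frac{p(x,\theta)}{Z(\theta)},\qquad Z(\theta)=\sum_y p(y,\theta),\tag{1}$$

in which $p$ is easy to evaluate and $Z$ is not. Given a prior $\pi(\theta)$, the posterior

$$\pi(\theta|x)\propto\pi(\theta)\,p(x,\theta)/Z(\theta)\tag{2}$$

is called doubly intractable [2]. The auxiliary variable algorithms of [2, 3] leave (2) invariant, but they need perfect samples from (1). See [4] for a recent review.

Liang and Cheon [5] proposed to replace perfect sampling by random weights. Their sampler maintains pairs $(\theta,w)$, with $w\ge0$, that are meant to satisfy

$$E[w\,\varphi(\theta)]=\text{const}\cdot\int\varphi(\theta)\,\pi(\theta|x)\,d\theta\quad\text{for all bounded }\varphi.\tag{3}$$

Their proof assumes an unbiased estimate of $Z(\theta)/Z(\theta')$, which a finite Gibbs run started out of equilibrium need not supply. This leaves a basic question: can any procedure of polynomially bounded cost achieve (3)?

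The question also concerns other methods. A nonnegative unbiased likelihood estimator, as used in pseudo-marginal MCMC [6], would give (3). So would a data augmentation with a computable joint density, like the Pólya–Gamma augmentation for logistic regression [7]. Murray and Ghahramani [8] conjectured that general undirected models admit no tractable MCMC scheme with the right equilibrium distribution over the parameters. Earlier negative results are of two kinds.

- **Black-box results.** Jacob and Thiery [9] showed that nonnegative unbiased estimates of $Z$ cannot, without further information, be converted into a nonnegative unbiased estimate of $1/Z$. This explains the signed weights of [10]. It does not exclude a construction that uses the form of the model, or one that is unbiased only up to an unknown constant.
- **Hardness results.** Approximating $Z$ is NP-hard for antiferromagnetic models beyond the tree uniqueness threshold [11–13], and for some planar models [14]. Estimation from sufficient statistics [15, 16] and learning to sample [17] can also be hard. Such results do not exclude (3), which places no bound on the variance. For example, a uniform configuration $y$ with weight $p(y,\theta)$ is correctly weighted for $f(\cdot|\theta)$, however hard that distribution is to sample.

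In this paper we answer the question for autologistic models with a growing number of nonnegative regional effects and a known interaction. Our negative results concern bounded-degree graphs beyond the antiferromagnetic uniqueness threshold, and planar graphs of maximum degree four with $\theta_b\le-1$.

1. Unless the polynomial hierarchy collapses, (3) cannot be achieved at polynomially bounded cost, even very roughly (Theorem 3.1). This holds for a fixed sequence of models with the uniform prior, for any data, and with unlimited precomputation. It gives a conditional proof of the conjecture of [8] for chains with an efficiently computable equilibrium density on an augmented space of polynomial size.
2. Under a spike-and-slab prior, and for worst-case data, Bayesian variable selection is complete for the second level of the hierarchy (Theorem 3.2). A distribution with an efficiently computable unnormalized density can be sampled at the first level. The term "doubly intractable" is thus accurate in a literal sense.
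3. Arbitrarily accurate weights exist on the other side of the uniqueness threshold (Theorem 4.1). They also exist in any fixed dimension $d$, where the number of evaluations needed by a black-box method lies between the orders $n^{d/2}$ and $n^d$ (Theorem 4.2).

The proofs draw on several known ideas. The use of a block with two phases as a single spin follows [11, 14]. Weighted sampling is a form of threshold computation [18]. Nonnegative counting formulas are excluded through a collapse of the hierarchy in [19], and second-level hardness of monotone minimization problems was studied by Umans [20].

Section 2 defines weighted samplers and lists the facts from complexity theory that we use. Section 3 proves the negative results, and Section 4 gives the converses. Section 5 discusses their scope. The planar blocks are constructed in the Appendix.

## 2. Weighted sampling and counting

Consider a graph with $n$ sites, edge set $\mathcal E$ and spins $x_i=\pm1$. Given $d$ disjoint nonempty regions $D_j$, the autologistic model with regional effects is

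$$f(x|\theta)=\frac1{Z(\theta)}\exp\Big\{\sum_j\theta_jS_j(x)+\theta_b\sum_{ii'\in\mathcal E}x_ix_{i'}\Big\},\qquad S_j(x)=\sum_{i\in D_j}x_i.\tag{4}$$

The unknown parameter is $\theta\in[0,1]^d$, and $\theta_b$ is a fixed rational number. Since $\sum_j|S_j|\le n$,

$$|\log f(x|\theta)-\log f(x|\theta')|\le2n\|\theta-\theta'\|_\infty.\tag{5}$$

Put $\beta_\Delta=\operatorname{artanh}(1/(\Delta-1))$. We study two classes of models.

- **(B)** The graph has maximum degree at most $\Delta$, where $\Delta\ge3$ is fixed, and $\theta_b<-\beta_\Delta$.
- **(P)** The graph is planar with maximum degree at most $\Delta=4$, and $\theta_b\le-1$.

Constants may depend on $\theta_b$ and $\Delta$.

**Definition 2.1** A *weighted sampler* is a Boolean circuit that maps a string $u$ of fair bits to a parameter value $\theta(u)$ and a weight $w(u)\ge0$, both written in binary, with $Ew>0$. Its *cost* is the size of the circuit. Its *weighted law* is
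$$\nu(C)=E[w\,I(\theta\in C)]/Ew.$$

A randomized algorithm with polynomially bounded running time gives such a circuit for each input. The circuit may also contain the results of an arbitrarily long pilot computation.

**Definition 2.2** Partition $[0,1]^d$ into cubes of side $1/n$, called *cells*. A weighted sampler is *$\Lambda$-correct* if every cell $C$ satisfies
$$\Lambda^{-1}\pi(C|x)\le\nu(C)\le\Lambda\,\pi(C|x).$$

**Remark 1.** Under the uniform prior, each of the following gives an $O(1)$-correct sampler of polynomial cost, if its own cost is polynomially bounded. By (5), drawing $\theta$ from a fine grid in place of the prior loses only a constant factor.

- A correctly weighted population. Return a uniformly chosen member with its weight, after padding the population to a fixed size with members of weight zero.
- A nonnegative estimator with mean $a/Z(\theta)$, where $a$ may be unknown but does not depend on $\theta$. Draw $\theta$ uniformly and weight it by $p(x,\theta)$ times the estimate. This includes an unbiased estimator of $Z(\theta^\circ)/Z(\theta)$ for a fixed $\theta^\circ$.
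- A computable function $g(\theta,u)\ge0$ of a bit string $u$, with $\sum_ug(\theta,u)\propto\pi(\theta|x)$. Draw $\theta$ and $u$ uniformly and put $w=g(\theta,u)$.

**Remark 2.** Many procedures with a random running time $\tau$ are also covered. Suppose that (3) holds under the uniform prior and that, for positive constants $a$ and $C$,
$$Ew^2\le e^{n^C}(Ew)^2,\qquad P(\tau>s)\le2\exp(-s^a/n^C).$$
Each cell has posterior mass at least $e^{-2n}n^{-d}$, and $d\le n$. By the Cauchy–Schwarz inequality, giving weight zero to runs longer than a suitable polynomial removes at most half of the weight of any cell. The result is 2-correct. A bound on $E\tau$ alone would say nothing, since one can compute $Z$ by enumeration with a tiny probability and compensate with a huge weight.

After rescaling, the weights of a weighted sampler are integers. Then $\nu(C)$ is proportional to

$$W(C)=\#\{(u,i):1\le i\le w(u),\ \theta(u)\in C\}.\tag{6}$$

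For a cell $C$, this is the number of inputs accepted by a circuit of size polynomial in the cost and in $n$.

Write $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$ for the second level of the polynomial hierarchy. We use three standard facts.

- **(F1)** [21, 22] Given a circuit, a randomized algorithm with an NP oracle can estimate the number of accepted inputs to within a factor $1+\epsilon$, with failure probability $\delta$. It can also sample an accepted input to within total variation distance $\epsilon$ of uniform. The time is polynomial in the size of the circuit, $1/\epsilon$ and $\log(1/\delta)$. If the circuit itself has NP-oracle gates, a $\Sigma_2^p$ oracle suffices.
- **(F2)** [23] Given a circuit and a rational $\tau>0$, an Arthur–Merlin protocol accepts if the circuit has at least $\tau$ accepted inputs and rejects if it has at most $\tau/2$. After amplification and fixing of the coins, this is done by nondeterministic circuits of polynomial size.
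- **(F3)** The hierarchy collapses to its third level if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ [24]. It also does so if $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, by the Karp–Lipton theorem [25] relative to an NP oracle.

By (6) and (F2), correct weights give short certificates that a cell has large posterior mass, and hence that $Z(\theta)$ is small there. We shall build models in which a small $Z(\theta)$ means that a formula is unsatisfiable.

## 3. Hardness for autologistic models

### 3.1. Blocks that act as single spins

**Definition 3.1** A *$(t,\epsilon)$-block with bias $\mu$* is a graph of maximum degree at most $\Delta$ with $t$ distinguished sites, called *terminals*, of degree at most $\Delta-1$. Under (4) with no regional effects, every pattern of terminal spins must have probability within a factor $1\pm\epsilon$ of its probability under the following law: draw a fair sign $\sigma$, and then draw the terminals independently with mean $\sigma\mu$.

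**Lemma 3.1** *Assume (B) or (P). There is a constant $\mu_0>0$ such that a $(t,\epsilon)$-block with some bias $\mu\in[\mu_0,1-\mu_0]$ can be generated in time polynomial in $t$ and $1/\epsilon$, with success probability at least $3/4$. Under (P) the construction is deterministic, and the block is planar with its terminals on the outer face.*

**Proof:** Case (P) is proved in the Appendix. Case (B) is the theorem of [26] that an antiferromagnetic two-spin system in the tree non-uniqueness region supports balanced nearly independent phase-correlated spins. Restricted to the terminals on one side of its bipartite gadget, that theorem gives the statement with the two conditional laws being i.i.d. with $P(+1)=q^+$ and $P(+1)=q^-$, for constants $0<q^-<q^+<1$. Our model is invariant under a global spin flip, so letting $\epsilon\to0$ gives $q^++q^-=1$. Take $\mu=2q^+-1$. $\square$

Let $H$ be a loopless multigraph with $m$ vertices and $m'$ edges. Put $\ell=m+m'$ and
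$$e(\sigma)=-\sum_{uv\in E(H)}\sigma_u\sigma_v,\qquad\sigma\in\{-1,1\}^m.$$
Replace every vertex by a copy of one $(t,1/(2\ell))$-block. Replace every edge by $R$ edges between terminals of the two blocks. Apply a field $h_v$ to $T_v$ further terminals of block $v$. We take $t$ large enough that no terminal is used twice. The new graph has maximum degree at most $\Delta$. Under (P), it can be made planar whenever $H$ is planar, by attaching the edges in their cyclic order.

Define $\gamma$ by $\tanh\gamma=\mu^2\tanh|\theta_b|$. Then $\gamma_0\le\gamma\le|\theta_b|$ for a constant $\gamma_0>0$.

**Lemma 3.2** *The normalizing constant of the new graph is within a factor 2 of*

$$K_0\sum_\sigma e^{\gamma Re(\sigma)}\prod_v(\cosh h_v+\sigma_v\mu\sinh h_v)^{T_v},\tag{7}$$

*where $K_0$ depends only on the block, $\theta_b$, $R$, $m$ and $m'$.*

**Proof:** Let $Z_B$ be the normalizing constant of one block. The quantity required is $Z_B^m$ times the expectation, under independent blocks, of the factors contributed by the new edges and the fields. These factors are positive and depend only on the terminals. Replacing each terminal law by the mixture of Definition 3.1 therefore changes the expectation by a factor between $(1-1/(2\ell))^m\ge1/2$ and $(1+1/(2\ell))^m\le2$.

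Given the signs $\sigma_v$, the terminals are now independent. A terminal with a field contributes $\cosh h_v+\sigma_v\mu\sinh h_v$. An edge between blocks $u$ and $v$ contributes
$$\cosh\theta_b+\mu^2\sigma_u\sigma_v\sinh\theta_b=\frac{\cosh\theta_b}{\cosh\gamma}\,e^{-\gamma\sigma_u\sigma_v}.$$
This gives (7) with $K_0=(Z_B/2)^m(\cosh\theta_b/\cosh\gamma)^{Rm'}$. $\square$

### 3.2. Encoding a family of sets in the likelihood

Let $U$ be a finite set. Let $\mathcal B$ be a family of subsets of $U$ that is closed under taking subsets and does not contain $U$. Suppose that $\mathcal B$ is given by a circuit $V$, in the sense that $A\in\mathcal B$ if and only if $V(A,y)=1$ for some $y$. The next lemma builds a likelihood that penalizes the parameters whose support lies in $\mathcal B$.

**Lemma 3.3** *Assume (B) or (P). There is a constant $R_0$ with the following property. From $V$ one can compute an integer $\ell>|U|$, polynomially bounded in the size of $V$. For every integer $R\ge R_0\ell^2$ one can then construct, in time polynomial in $R$ and with success probability at least $3/4$, a model of the class whose regions are indexed by $\{0\}\cup U$ and have a common size $T\in[R^4,R^5]$. For some $K>0$ and $\mu\in[\mu_0,1-\mu_0]$, the function*

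$$Q(\theta)=\frac K{Z(\theta)}\prod_{j\in\{0\}\cup U}(\cosh\theta_j+\mu\sinh\theta_j)^T\tag{8}$$

*satisfies:*

- (i) *$Q(\theta)\le1$ for all $\theta$;*
- (ii) *$Q(\theta)\le e^{-\gamma_0R}$ if $\{j\in U:\theta_j>0\}\in\mathcal B$;*
- (iii) *$Q(\theta)\ge1/8$ if $\theta_0\ge T^{-1/2}$ and $\{j\in U:\theta_j\ge T^{-1/2}\}\notin\mathcal B$.*

**Proof:** We first encode $V$ in a planar ground-state problem, of the kind shown to be hard in [27].

Form a circuit with two outputs. The first is $o_1=V(A,y)$. The second, $o_2$, equals 1 if $o_1=1$ or $A=U$. Then $g(A)=\max_y(o_1+o_2)$ equals 2 on $\mathcal B$, 1 at $U$, and 0 elsewhere.

Write this circuit with NAND gates and draw it with all wires running downwards. Replace each crossing of wires $a,b$ by the planar crossover $(a\oplus c,\ c\oplus b)$, where $c=a\oplus b$, and each XOR by its planar circuit of four NAND gates [28].

Introduce a bit for each input and each gate. To a gate with inputs $a,b$ and output $1-z$, assign the penalty
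$$ab-2z(a+b)+3z.$$
This is 0 if $z=ab$ and at least 1 otherwise. Let $\Phi$ be $o_1+o_2$ minus three times the sum of the penalties. For a given $A$, the maximum of $\Phi$ over the other bits is $g(A)$. The graph of the quadratic terms of $\Phi$ is planar, because the edge $ab$ can be drawn beside the two wires entering the gate.

In terms of signs $\sigma_v$, with $+1$ standing for the bit 1, the polynomial $4\Phi$ has integer coefficients. We make three changes, all of which preserve planarity.

- Replace a linear term $J\sigma_v$ by $J\sigma_v\sigma_{v'}$, where $v'$ is a new pendant vertex, called a *pin*, whose sign is to be $+1$.
- Replace a term $J\sigma_u\sigma_v$ with $J>0$ by $-J(\sigma_u+\sigma_v)\sigma_s$, where $s$ is a new vertex. Its maximum over $\sigma_s$ is $J+J\sigma_u\sigma_v$.
- Represent each coefficient $-J<0$ by $J$ parallel edges.

This gives a planar multigraph $H$, and we let $\ell=m+m'$ as before. Let $P_0$ be its set of pins, adding an isolated pin if there is none. For $j\in U$, let $P_j$ consist of the input vertex that indicates whether $j\in A$. There is a number $e_0$ such that, for every $A$,

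$$\max\{e(\sigma):\text{all pins are }+1\text{ and the inputs indicate }A\}=e_0+4g(A).\tag{9}$$

Taking $A=U$ shows that $e(\sigma)-e_0\le2m'+4\le2\ell$ for all $\sigma$.

Put $T=|P_0|R^4$. Apply the construction of Section 3.1 with $t=R\ell+T$, and let $D_j$ consist of $T/|P_j|$ terminals from each block of $P_j$. Write
$$\rho(s)=\frac{1-\mu\tanh s}{1+\mu\tanh s},$$
so that $\rho(0)=1$ and $\rho(s)\le e^{-\mu s}$ on $[0,1]$. Define
$$\Xi(\theta)=\sum_\sigma e^{\gamma R(e(\sigma)-e_0)}\prod_j\ \prod_{v\in P_j:\ \sigma_v=-1}\rho(\theta_j)^{T/|P_j|}.$$

For $A\subseteq U$, let $N(A)$ be the sum of $e^{\gamma R(e(\sigma)-e_0)}$ over those $\sigma$ that equal $+1$ on $P_0$ and on every $P_j$ with $j\in A$. Take $K=K_0e^{\gamma Re_0}N(U)/2$. Lemma 3.2 gives

$$\frac{N(U)}{4\,\Xi(\theta)}\le Q(\theta)\le\frac{N(U)}{\Xi(\theta)},\tag{10}$$

and (9) gives $e^{4\gamma R}\le N(U)\le2^\ell e^{4\gamma R}$. In the rest of the proof, $R_0$ is taken sufficiently large.

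The terms of $N(U)$ occur in $\Xi(\theta)$ with no factor $\rho$. This proves (i).

For (ii), let $A=\{j\in U:\theta_j>0\}\in\mathcal B$. Since $\rho(0)=1$,
$$\Xi(\theta)\ge N(A)\ge e^{8\gamma R}\ge e^{\gamma_0R}N(U).$$

For (iii), let $A=\{j\in U:\theta_j\ge T^{-1/2}\}\notin\mathcal B$. No superset of $A$ belongs to $\mathcal B$, so (9) gives $N(A)\le N(U)+2^\ell$. Every $\sigma$ not counted in $N(A)$ carries a factor at most $\exp(-\mu\sqrt T/\ell)\le\exp(-\mu_0R^2/\ell)$. These terms therefore add up to at most
$$2^\ell\exp(2\gamma R\ell-\mu_0R^2/\ell)\le1.$$
Hence $\Xi(\theta)\le N(U)+2^\ell+1\le2N(U)$, and (iii) follows from (10). $\square$

### 3.3. Nonexistence of correct weights

**Theorem 3.1** *Assume (B) or (P), and use the uniform prior. There are a constant $c>0$ and models $\mathcal M_1,\mathcal M_2,\ldots$ of the class, where $\mathcal M_k$ has $2k+1$ parameters and a number of sites $n_k$ polynomially bounded in $k$, with the following property. If, for some choice of data sets $x_k$, the posteriors have $\exp(n_k^c)$-correct weighted samplers of polynomial cost, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and the polynomial hierarchy collapses.*

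**Proof:** Regard the strings $\phi\in\{0,1\}^k$ as Boolean formulas, with malformed strings counted as unsatisfiable. Put
$$U=\{1,\ldots,k\}\times\{0,1\},\qquad A_\phi=\{(i,\phi_i):1\le i\le k\}.$$
Let $\mathcal B$ consist of all subsets of the sets $A_\phi$ with $\phi$ satisfiable. Membership is witnessed by $\phi$ and a satisfying assignment. Moreover, $A_\phi\in\mathcal B$ exactly when $\phi$ is satisfiable.

Let $\mathcal M_k$ be a model given by Lemma 3.3 with $R=\lceil R_0\ell^2\rceil$. Then $n_k\le R^{c_1}$ for a constant $c_1$. Fix $c<1/c_1$ and put $\Lambda=\exp(n_k^c)$.

Let $\theta^\phi$ be the indicator vector of $\{0\}\cup A_\phi$, and let $C_\phi$ be its cell. The product in (8) takes the same value at every $\theta^\phi$. By (5) and $\Lambda$-correctness, there is a number $b_k$, independent of $\phi$, such that the count (6) satisfies
$$\frac1{e^2\Lambda}\le\frac{W(C_\phi)}{b_k\exp\{\theta^\phi\cdot S(x_k)\}\,Q(\theta^\phi)}\le e^2\Lambda.$$
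Write $B_\phi=b_k\exp\{\theta^\phi\cdot S(x_k)\}$. Lemma 3.3 gives
$$W(C_\phi)\ge\frac{B_\phi}{8e^2\Lambda}\quad\text{if }\phi\text{ is unsatisfiable},$$
$$W(C_\phi)\le e^{2-\gamma_0R}\Lambda B_\phi\quad\text{if }\phi\text{ is satisfiable}.$$
The ratio of the first bound to the second tends to infinity with $k$.

The counts lie between 1 and $2^{\mathrm{poly}(k)}$, and $|\log Q|$ is polynomially bounded. Hence $|\log b_k|$ is polynomially bounded as well. Take as advice the sampler, the model, the data, and $\log b_k$ rounded to an integer. For large $k$, one can compute from $\phi$ and this advice a rational $\tau_\phi$ such that $W(C_\phi)\ge\tau_\phi$ in the first case and $W(C_\phi)\le\tau_\phi/2$ in the second. By (F2), unsatisfiability belongs to NP/poly. The collapse follows from (F3). $\square$

The ratio estimator assumed in [5] is excluded even for the two-parameter model, once negative interactions are allowed. Write $Z(\theta_a,\theta_b)$ for the normalizing constant with a common field $\theta_a$ at all sites.

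**Corollary 3.1** *Assume (B). There is $c>0$ such that, unless the polynomial hierarchy collapses, no randomized algorithm with polynomially bounded running time returns, for every graph of maximum degree at most $\Delta$, a nonnegative number whose mean is within a factor $\exp(n^c)$ of $Z(0,0)/Z(0,\theta_b)$.*

**Proof:** Apply Lemma 3.2 to an arbitrary graph $H$, with no fields and $R=\ell^2$. Use the same block for all $H$ with given $m$ and $m'$. If $M$ is the size of a maximum cut of $H$, then
$$\tfrac12\le\frac{Z(0,\theta_b)}{K_0\,e^{\gamma R(2M-m')}}\le2^{m+1},\qquad Z(0,0)=2^n.$$
For small $c$ and large $\ell$, the mean of the estimator when $M\le v$ therefore exceeds its mean when $M>v$ by a large factor. A separating threshold depends only on $(m,m',v)$, so the thresholds and the blocks can be supplied as advice. The mean is a known multiple of a count, as in (6). By (F2), the coNP-complete property $M\le v$ belongs to NP/poly. $\square$

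Restricting to nearby parameter values does not help. Independent unbiased ratio estimates along a path of polynomially many steps multiply to an unbiased estimate of the ratio in the corollary.

### 3.4. Variable selection is complete for the second level

Now let the $\theta_j$ be independent under the prior, each equal to 0 with probability $1/2$ and otherwise uniform on $[0,1]$. The *selection problem* is to sample the set $\{j:\theta_j\ne0\}$ from its posterior distribution, given the graph, the regions and the data.

**Theorem 3.2** *Assume (B) or (P).*

- (a) *The selection problem can be solved to within total variation distance $\epsilon$ by a randomized algorithm with a $\Sigma_2^p$ oracle, in time polynomial in $n$ and $1/\epsilon$.*
- (b) *Every problem in $\Sigma_2^p$ can be decided with bounded error in randomized polynomial time, given a device that solves all instances of the selection problem to within distance $1/2$.*
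- (c) *Unless the polynomial hierarchy collapses, no randomized polynomial-time algorithm with an NP oracle is such a device. Nor can the weighted law of a polynomial-time algorithm with nonnegative weights attain this accuracy on all instances.*

**Proof:** For (a), discretize the uniform part of the prior with a mesh that is a small multiple of $\epsilon/n$. By (5), this changes the answer by at most $\epsilon/4$. Round the values $p(y,\theta)$ to high relative accuracy, so that $Z(\theta)$ becomes a known multiple of a count.

By (F1), an NP oracle lets us estimate $Z(\theta)$ with relative error $\epsilon/16$. The grid has $2^{\mathrm{poly}}$ points, so we can make the failure probability small enough that one random string works at all of them with probability at least $1-\epsilon/4$. Draw this string and fix it. The approximate unnormalized posterior is then computed by a circuit with NP-oracle gates. Sample from it using (6) and the last part of (F1).

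For (b), we use the following $\Sigma_2^p$-complete problem. Given a circuit $F(a,y)$, decide whether there is $a\in\{0,1\}^k$ with $F(a,y)=0$ for all $y$. Call such an $a$ a *solution*.

Choose a prime field $\mathbb F$ with between $2k$ and $4k$ elements, and put $U=\{0,\ldots,2k-1\}\times\mathbb F$. Let $A_a\subset U$ be the graph of the polynomial of degree less than $k$ whose coefficients are $a$. Thus $|A_a|=2k$. Define
$$\mathcal B=\{A\subseteq U:\ |A|\le3k,\text{ and }A\text{ contains no }A_a\text{ with }a\text{ a solution}\}.$$
This family is closed under taking subsets and does not contain $U$.

If $|A|\le3k$ and $A\supseteq A_a$, then at least $k$ of the $2k$ columns of $A$ contain exactly one point, so $a$ is determined by interpolation. A set of size at most $3k$ therefore has at most one candidate $a$, and that candidate can be found in polynomial time. The set belongs to $\mathcal B$ if and only if it has no candidate, or its candidate satisfies $F(a,y)=1$ for some $y$. Hence Lemma 3.3 applies. We take $R=R_1\ell^2$ for a large integer constant $R_1$, and note that $d=|U|+1\le\ell$.

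Choose data for which all the statistics $S_j(x)$ equal a common value $S$ with $|S-T\mu|\le1$. By (8), the likelihood is proportional to
$$Q(\theta)\prod_j\lambda(\theta_j),\qquad\lambda(s)=\frac{e^{sS}}{(\cosh s+\mu\sinh s)^T}.$$
The function $\log(\cosh s+\mu\sinh s)$ has derivative $\mu$ at 0. On $[0,1]$ its second derivative is $1-\tanh^2(s+\operatorname{artanh}\mu)$, which lies between a constant $c_2>0$ and 1. Therefore
$$e^{-1-Ts^2/2}\le\lambda(s)\le e^{1-c_2Ts^2/2},\qquad\lambda(0)=1.$$
In particular, $J=\int_0^1\lambda(s)\,ds\le C/\sqrt T$ for a constant $C$, and $dJ\le1/2$ when $R_1$ is large.

Let $A(\theta)=\{j\in U:\theta_j\ne0\}$. We compare three unnormalized posterior masses, omitting the common prior factor $2^{-d}$.

- By (ii), the event $A(\theta)\in\mathcal B$ has mass at most $e^{-\gamma_0R}(1+J)^d\le2e^{-\gamma_0R}$.
- By (i), the event $|A(\theta)|>3k$ has mass at most $(1+J)\sum_{r>3k}(dJ)^r\le4(Cd/\sqrt T)^{3k+1}$.
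- Suppose that $a$ is a solution. Consider the parameters that lie in $[T^{-1/2},2T^{-1/2}]$ on $\{0\}\cup A_a$ and vanish elsewhere. By (iii), their mass is at least $\frac18(e^{-3}/\sqrt T)^{2k+1}$.

Since $T\le R^5$ and $2k+1\le\sqrt R$, the ratio of the first mass to the third is at most
$$16\,e^{-\gamma_0R}(e^3R^{5/2})^{\sqrt R}.$$
Since $\sqrt T\ge R_1^2d^4$, the ratio of the second to the third is at most
$$(C'd^4/\sqrt T)^k\le(C'/R_1^2)^k$$
for a constant $C'$. Both ratios are below $1/20$ when $R_1$ is large.

Thus, if a solution exists, the posterior probability that $|A(\theta)|\le3k$ and $A(\theta)\notin\mathcal B$ is at least $0.9$. On this event the candidate of $A(\theta)$ is a solution. The device therefore produces a solution with probability at least $0.4$.

The reduction need not know $\mu$, because it can try all $T+1$ possible values of $S$. It also repeats the random construction and the sampling a constant number of times. If a solution exists, the resulting list of candidates contains one with probability at least $0.9$.

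It remains to check the candidates, and each check is an NP question. When $F$ has no input $y$, the checks take polynomial time and the existence of a solution is NP-complete. The procedure just described therefore lets the device answer NP questions, with an error that repetition makes exponentially small. Using it for the checks proves (b).

For (c), an algorithm with an NP oracle would give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$ by (b), and (F3) applies. By (6) and (F1), the weighted law of a polynomial-time algorithm can be sampled to within distance $0.1$ with an NP oracle. The proof of (b) still works at distance $0.6$, which gives the second assertion. $\square$

By (F1), an NP oracle can approximately sample and integrate every distribution on bit strings with an efficiently computable unnormalized density. Part (c) says that, unless the hierarchy collapses, polynomially many calls to such a solver do not suffice for the selection problem.

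## 4. Models for which correct weights exist

We first show that the threshold in (B) is sharp.

**Theorem 4.1** *Consider the models (4) of maximum degree at most $\Delta$, with $\theta_b>-\beta_\Delta$. Under the uniform prior there is a $(1+\epsilon)$-correct weighted sampler with running time polynomial in $n$ and $1/\epsilon$. Under the spike-and-slab prior, a weighted sampler with such a running time solves the selection problem to within distance $\epsilon$ in weighted law.*

**Proof:** If $|\theta_b|<\beta_\Delta$, then $Z(\theta)$ has a fully polynomial approximation scheme for arbitrary fields [29]. If $\theta_b\ge0$, the nonnegative fields can be represented by edges to one extra spin, and the randomized scheme for ferromagnetic models [30] applies.

In either case, clip the estimate $\hat Z$ to a known interval $[e^{-Cn},e^{Cn}]$ containing $Z$. Take medians so that the failure probability is a small multiple of $\epsilon e^{-2Cn}$. Then $E(1/\hat Z)$ has relative error at most a small multiple of $\epsilon$. Draw $\theta$ from a fine discretization of the prior and put $w=p(x,\theta)/\hat Z$. Both assertions follow from (5). $\square$

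The growth of the dimension is also necessary in Theorem 3.1. Consider any exponential family
$$p(y,\theta)=h(y)\exp\{\theta\cdot S(y)\}$$
on a finite set, with $h>0$, $\|S\|_1\le n$ and the uniform prior on $[0,1]^d$. After rescaling, this includes models in which $\theta_b$ is unknown.

**Theorem 4.2** *Fix $d$, and suppose that $S$ is known while $h$ is available only through evaluations.*

- (a) *For $0<\epsilon\le1$, there is a $(1+\epsilon)$-correct weighted sampler that uses $O((n/\epsilon)^d)$ evaluations, whatever the size of the sample space. For autologistic models its running time is polynomial in $n$ and $1/\epsilon$.*
- (b) *For all large $n$ there are a sample space and a statistic $S$ such that any sampler that is 2-correct for every $h$ needs at least $c_dn^{d/2}$ evaluations in the worst case, where $c_d>0$.*

Part (a) uses the product-space idea behind the exchange algorithm [2, 31]. Part (b) needs no assumption from complexity theory.

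**Proof:** For (a), divide $[0,1]^d$ into $L$ cubes of side $1/(n\lceil8/\epsilon\rceil)$, with centres $t_1,\ldots,t_L$. Draw independent uniform configurations $y_1,\ldots,y_L$ and a uniform index $i$. Return $t_i$ with weight
$$w=p(x,t_i)\prod_{l\ne i}p(y_l,t_l).$$
Then $E(w\mid i)$ is proportional to $p(x,t_i)/Z(t_i)$, since $\prod_lZ(t_l)$ does not depend on $i$. By (5), the sampler is $e^{\epsilon/2}$-correct, which leaves room for rounding.

For (b), put $s=n/d$. Choose a cubic grid $t_1,\ldots,t_L$ in $[0,1]^d$ whose spacing is a large constant times $s^{-1/2}$, so that
$$\sum_{l\ne i}e^{-s|t_i-t_l|^2/2}\le1/400\quad\text{for every }i.$$
Then $L$ is of order $n^{d/2}$.

The sample space has $L$ classes of $L$ points each. On class $i$, put $S=st_i$ and $h=e^{-s|t_i|^2/2}/L$. A class may have one *marked* point, at which $h$ is multiplied by $1+399L$. Class $i$ contributes
$$g_i(\theta)=\exp(s\,\theta\cdot t_i-s|t_i|^2/2)$$
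to the normalizing constant if it is unmarked, and $400g_i(\theta)$ if it is marked.

Call a marking *full* if every class is marked. All full markings have $Z=400\sum_lg_l$, and hence the same posterior $\Pi$. Suppose that a 2-correct sampler makes at most $q\le L/2-399$ evaluations. Choose the full marking for which $Ew$ is largest, and call this value $\bar w$.

Let $\alpha_i$ be the fraction of $\bar w$ that comes from runs which evaluate the mark of class $i$. Then $\sum_i\alpha_i\le q$. Removing that mark changes $Z$ to $Z_i=Z-399g_i\ge\sum_lg_l$, so
$$\sum_i\int(Z/Z_i-1)\,d\Pi\le399.$$
Hence there is an $i$ with $\alpha_i\le1/2$ and $\int(Z/Z_i)\,d\Pi\le3/2$. Remove its mark. Runs that do not evaluate the mark are unchanged, so now $Ew\ge\bar w/2$.

By the choice of the grid, $Z/Z_i\ge200$ at $t_i$. Thus $Z/Z_i\ge200e^{-2}$ on the cell $C$ containing $t_i$. The new posterior mass of $C$ is at least $\frac23\cdot200e^{-2}\,\Pi(C)\ge18\,\Pi(C)$. Since the sampler is 2-correct,
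$$E[w\,I(\theta\in C)]\ge\tfrac92\,\bar w\,\Pi(C).$$

As $q\le L/2$, some point of class $i$ is evaluated by runs that carry at most half of this expectation. Mark that point. We obtain a full marking with
$$E[w\,I(\theta\in C)]\ge\tfrac94\,\bar w\,\Pi(C).$$
But 2-correctness and the maximality of $\bar w$ bound the left side by $2\bar w\,\Pi(C)$. This contradiction shows that $q>L/2-399$. $\square$

## 5. Conclusion

For autologistic models of bounded degree with many nonnegative effects, approximately correct weights exist at polynomial cost when $\theta_b>-\beta_\Delta$. Unless the polynomial hierarchy collapses, they do not exist in general when $\theta_b<-\beta_\Delta$, however large a variance is tolerated. The same conclusion holds for nonnegative likelihood estimators and for explicit data augmentations. In this regime Bayesian variable selection lies at the second level of the hierarchy.

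The examples of [5] have two parameters and a nonnegative interaction, so they are not among our hard instances. Our results limit the extension of that method to general models. The samplers of Section 4 establish existence, and their weights may have very large variance. Theorem 3.1 does not cover Markov chains whose equilibrium density cannot be evaluated, such as the exchange algorithm, although Theorem 3.2 applies to any method that returns an approximate sample in polynomial time. We have not treated signed weights, the critical value $\theta_b=-\beta_\Delta$, or strong positive interactions with effects of both signs.

## Appendix. Planar blocks

We prove Lemma 3.1 under (P). Put $\beta=|\theta_b|\ge1$. The block is the rectangle $\{0,\ldots,4tr\}\times\{0,\ldots,r\}$ of the square lattice, where $r$ will be chosen large. The terminals are $u_i=((4i-2)r,0)$ for $i=1,\ldots,t$. They have degree three and lie on the outer face and on the even sublattice. Flipping the spins of the odd sublattice leaves them unchanged, so we may work with the ferromagnetic model with interaction $\beta$.

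We use the random-cluster representation, together with its domain Markov property and its monotonicity [32]. The spins are obtained by giving independent fair signs to the open clusters. Given all other edges, an edge is closed with probability between $e^{-2\beta}$ and $1-\tanh\beta<1/4$.

*Crossings.* Divide the rectangle into $4t$ consecutive squares of side $r$. Call a square *crossed* if an open path joins its bottom to its top within its $r-1$ inner columns. Put $\delta=r(3/4)^r$.

If a square is not crossed, a self-avoiding dual path traverses it from left to right through at least $r-1$ closed edges. This has probability at most $r3^{r-2}4^{-(r-1)}\le\delta/2$, even conditionally on all edges not contained in the inner columns. In the same way, the whole rectangle fails to have an open left–right crossing with probability at most $4tr\,3^r4^{-(r+1)}=t\delta$. Let $\mathcal G$ be the event that all these crossings exist. Then $P(\mathcal G^c)\le3t\delta$.

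Group the squares into $t$ sectors of four, so that $u_i$ is at the middle of the bottom side of sector $i$. Let $E_i$ be the event that $u_i$ is joined to the top row by an open path within the two middle squares of its sector.

Suppose that $\mathcal G$ holds. If $E_i$ holds, then $u_i$ is joined to the left–right crossing. If $E_i$ fails, the cluster of $u_i$ cannot reach the outer side of either middle square, since a path doing so would meet the vertical crossing of that square. Thus the terminals for which $E_i$ holds lie in one cluster, and each of the others lies in a separate cluster.

*Near independence.* Let $F_i$ be the set of edges of sector $i$, excluding the vertical edges of its two bounding columns. These sets are disjoint, and $E_i$ is an increasing event determined by $F_i$. Put
$$\mu=P(E_i\mid\text{all edges outside }F_i\text{ are open}).$$
This conditioning wires the two bounding columns separately, so $\mu$ does not depend on $i$. For any configuration $\xi$ outside $F_i$, monotonicity gives $P(E_i|\xi)\le\mu$.

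Given $\xi$, the two outer squares of the sector are both crossed with probability at least $1-\delta$. On that event, condition on the leftmost crossing of the left square, on the rightmost crossing of the right square, and on all edges not strictly between them. The two crossings are determined by the edges conditioned on. The remaining edges have the random-cluster law with the two crossings wired separately. This is also their law given that all other edges are open. They determine $E_i$ and form a subset of $F_i$, so monotonicity shows that $E_i$ has conditional probability at least $\mu$. Hence
$$\mu-\delta\le P(E_i|\xi)\le\mu.$$

Revealing $E_1,\ldots,E_t$ in turn shows that their indicators are within total variation distance $t\delta$ of independent Bernoulli($\mu$) variables. Consequently the terminal spins are within distance $4t\delta$ of the following law: each terminal independently copies a common fair sign with probability $\mu$, and otherwise takes a fair sign of its own. This is the mixture of Definition 3.1.

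*Bounds on the bias.* The event $E_i$ fails if the three edges at $u_i$ are closed, so $\mu\le1-e^{-6\beta}$.

For the lower bound, the conditional edge law dominates independent percolation with parameter $3/4$. In that model, a boundary site of the half-plane lies in an infinite cluster with some probability $\vartheta>0$ [33]. If $u_i$ does so and both middle squares are crossed, then $E_i$ holds. Hence $\mu\ge\vartheta-\delta\ge\vartheta/2$ for large $r$.

Finally, each terminal pattern has probability at least $(e^{-6\beta}/2)^t$ under the mixture. Taking $r$ to be a sufficiently large constant times $t+\log(1/\epsilon)$ gives $4t\delta\le\epsilon(e^{-6\beta}/2)^t$. The total variation bound then yields the required factor $1\pm\epsilon$, and the block has polynomial size. $\square$
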